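# Constant Distortion in Every Equilibrium Under Public-Spirited Voting

Claude

*Autonomous unpublished manuscript*

A voter is *public-spirited* at level $\gamma$ if she evaluates each alternative by putting weight $\gamma$ on its average utility and the rest on her own utility. Flanigan, Procaccia, and Wang showed that some voting rules then have distortion independent of the number of alternatives $m$, provided that votes are sincere. They left open what happens when voters are strategic. Their rules then have equilibria with infinite distortion, and we show that every finite dominant-strategy mechanism has distortion $\Omega(\sqrt m)$ for fixed $\gamma<1$.

Our main result is that a randomized mechanism nevertheless achieves constant distortion in *every* equilibrium, without payments and for arbitrary nonnegative utilities. Eight citizens drawn by lot each propose a coin flip between two alternatives, and a ninth picks the proposal she likes best. If there are at least 16 voters, all public-spirited at level at least $\gamma>0$, then every coarse correlated equilibrium of the proposal game has distortion at most $128/\gamma$. When $m\ge1/\gamma$, this is optimal up to a constant factor. We also give an anonymous and neutral randomized rule on ordinary ranked ballots with distortion $O(1/\gamma)$ in every mixed Nash equilibrium. Finally, with a larger panel and electorate, any constant fraction of best-responding public-spirited voters suffices, however the others behave.

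# 1 INTRODUCTION

A town of 100 equally sized neighborhoods can fund one project. A clinic would give every resident utility 1. Each neighborhood also has a pet project, which gives utility 10 to its own residents and 0 to everyone else. In terms of *utilitarian social welfare*, the clinic is ten times better than any pet project. Suppose the residents are *public-spirited* in the sense of Flanigan et al. [2023], with each putting weight $\gamma=1/2$ on the average utility and the rest on her own. A resident then values her pet project at 5.05, the clinic at 1, and every other project at 0.05. If she votes sincerely, she ranks the clinic second, and the rule COPELAND elects it.

This outcome reflects a general theorem. The *distortion* of a rule is the worst-case ratio between the optimal welfare and the welfare that the rule obtains [Procaccia and Rosenschein, 2006]. Flanigan et al. proved that under sincere public-spirited voting, COPELAND has distortion $O(1/\gamma^2)$, regardless of the utilities and the number of alternatives.

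Public spirit, however, does not imply sincerity. A resident who cares about her town may still cast whichever ballot best advances what she cares about, and then the guarantee disappears. If everyone ranks the same pet project first, no one is pivotal, so that project wins in equilibrium. The usual remedy is a strategyproof rule, such as letting a random resident decide. But that rule always selects a pet project, and its loss grows with the number of neighborhoods. As we will see, no finite dominant-strategy mechanism avoids a loss that grows with the number of alternatives.

Flanigan et al. put strategic behavior first on their list of open directions. They ask whether public spirit makes an election more or less vulnerable to manipulators, and how public-spirited voters would respond to them. We study the question that underlies both:

> *Is there a way to vote in which public spirit guarantees constant distortion in every equilibrium?*

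The answer is yes, and the mechanism is simple. Every resident writes down two projects, possibly the same one twice. Eight of these *slates* are drawn by lot, a ninth resident picks one of them, and a coin flip chooses between its two entries.

To see why this helps, suppose that everyone in the town writes down her pet project twice. Once drawn, such a slate is worth about 5 to its author and wins one time in eight. If she replaces one entry with the clinic, her slate is worth about 3 to her and wins more than nine times in ten. The clinic attracts the deciding vote, and the pet project rewards her for having proposed it. Public spirit ensures that such a deviation exists in every instance, because every voter places some value on the alternative that is best for society.

## 1.1 Results and Contributions

As in Flanigan et al., *PS* abbreviates public spirit, and $\gamma_{min}$ is the lowest level of public spirit among the voters.

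**Section 2: A model of strategic public-spirited voters.** We keep the original model of preferences and let voters maximize the expected value of their public-spirited objective. We measure a mechanism by the expected welfare of its worst equilibrium.

**Section 3: Distortion bounds in equilibrium.** Our main result, Theorem 3.2, bounds the distortion of the mechanism above, which we call PANEL. With at least 16 voters, it is at most $128/\gamma_{min}$ in every coarse correlated equilibrium of the game of choosing slates. With larger panels and electorates, the bound tends to 1 as $\gamma_{min}\to1$. We give two lower bounds, for uniform $\gamma<1$ and $n$ divisible by $m$. Every mechanism has distortion $\Omega(\min\{m,1/\gamma\})$, and every finite dominant-strategy mechanism has distortion $\Omega(\sqrt m)$ for fixed $\gamma$. Thus, strategic behavior costs only a constant factor relative to the best rule for sincere voters, whereas insisting on dominant strategies costs a factor that grows with $m$.

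**Section 4: Ranked ballots.** Neither a second stage nor a new ballot format is essential. We give an anonymous and neutral randomized voting rule that reads at most three rankings and has distortion at most $850/\gamma_{min}$ in every mixed Nash equilibrium, for all $n\ge2$ and $m\ge3$.

**Section 5: Robustness of distortion bounds.** The bound for PANEL extends to Bayes–Nash equilibria under correlated priors, as long as voters know their own preferences and the alternatives' welfares. Up to a constant factor, it also holds after $O(\log m)$ rounds of no-regret learning. With a larger panel and electorate, constant distortion persists if only a constant fraction of voters are public-spirited and best-responding, and the rest are malicious. Lastly, one mechanism achieves distortion $O(1/\gamma_{min})$ in large electorates for every mixture of sincere and strategic voters.

## 1.2 Related Work

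**Public-spirited voting.** The model and the first bounds are due to Flanigan et al. [2023]. Bedaywi et al. [2025] extend them to participatory budgeting. They also determine the optimal single-winner distortion up to constants: it is $\Theta(\min\{m,1/\gamma\})$ for randomized rules, and larger by a factor of $\Theta(1/\gamma)$ for deterministic rules. Both papers assume sincere voting, and we know of no earlier equilibrium analysis in this model.

**Strategic voting and welfare.** Filos-Ratsikas and Miltersen [2014] and Bhaskar et al. [2018] bound the welfare of strategyproof rules under normalized utilities. Our dominant-strategy lower bound follows their approach of combining a characterization by Gibbard with a hidden good alternative. Brânzei et al. [2013] bound the loss in score along best-response dynamics, and a recent preprint studies the price of anarchy of voting under metric preferences [arXiv:2612.38211].

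With complete information, classical tools can produce good equilibria. Sophisticated voting on an amendment agenda selects from the uncovered set [Miller, 1980, Shepsle and Weingast, 1984], so the bound of Flanigan et al. for uncovered set rules carries over to that refinement. Virtual implementation reaches nearly any outcome by having voters report everyone's preferences [Abreu and Sen, 1991, Abreu and Matsushima, 1992]. In contrast, PANEL asks each voter for two alternatives, and its guarantee tolerates correlated play, ignorance of others' preferences, and adversaries.

**Competition among proposers.** That electoral competition limits the rents of proposers is a familiar idea in political economy [Myerson, 1993, Polo, 1998]. Lin et al. [2020] bound the price of anarchy of a two-party game whose winning probabilities are given functions of welfare. Cheng et al. [2017] draw candidates at random from the population, and Fain et al. [2019] let a random referee choose between two random voters' favorites. Both of these works concern sincere voters in a metric space. PANEL has the same outline as the latter mechanism, but its proposals are lotteries and are chosen strategically.

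Our analysis is a smoothness argument in the style of Roughgarden [2015], and our deviation resembles bidding half of one's value in a first-price auction [Syrgkanis and Tardos, 2013]. Chen et al. [2014] apply smoothness to altruistic players in other games.

# 2 MODEL

## 2.1 Public-Spirited Payoffs

There are $n$ voters and $m$ alternatives. An *instance* consists of a PS-vector $\boldsymbol\gamma\in[0,1]^n$ and a nonzero utility matrix $U\in\mathbb R_{\ge0}^{n\times m}$ with entries $u_i(a)$.

**Welfare.** The social welfare of $a$ is $\mathrm{sw}(a,U)=\sum_i u_i(a)$. We write $w(a)=\mathrm{sw}(a,U)/n$ for the average utility, and we fix a maximizer $a^*$ of $w$. Scaling $U$ changes nothing, so we assume that $w(a^*)=1$.

**PS-values.** Following Flanigan et al., voter $i$'s *PS-value* for $a$ is
$$v_i(a)=(1-\gamma_i)u_i(a)+\gamma_i w(a).$$
We extend $u_i$, $w$, and $v_i$ linearly to lotteries over alternatives. Each voter maximizes her expected PS-value.

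**Rescaled payoffs.** When $\gamma_i>0$, it is convenient to work with the equivalent payoff
$$y_i=v_i/\gamma_i=w+e_i,\qquad\text{where } e_i=\frac{1-\gamma_i}{\gamma_i}\,u_i\ge0 .$$
Let $z=(1-\gamma_{min})/\gamma_{min}$. Then, for every lottery $x$,
$$y_i(x)\ge w(x),\qquad \frac1n\sum_i e_i(x)\le z\,w(x),\qquad \frac1n\sum_i y_i(x)\le \frac{w(x)}{\gamma_{min}}. \tag{1}$$
In particular, $y_i(a^*)\ge1$. We write $T_i=\max_a y_i(a)\ge1$, and we call an alternative that attains $T_i$ a *favorite* of $i$. There is no upper bound on $T_i$ that is independent of $n$.

## 2.2 Mechanisms

A *mechanism* $f$ gives each voter a finite set of ballots and maps each ballot profile $\mathbf s$ to a lottery $f(\mathbf s)$. A *voting rule* is a mechanism whose ballots are rankings. A *dominant-strategy mechanism* is one in which every voter, whatever her payoffs over alternatives, has a ballot that is optimal against all ballots of the others. Strategyproof randomized voting rules are examples.

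**The mechanism $\text{PANEL}_{k,r}$.** A *slate* is a list of $r$ alternatives, with repetitions allowed. We identify it with the uniform lottery over its entries.

1. Every voter submits a sealed slate.
2. Distinct voters are drawn uniformly at random to fill $k$ numbered seats and the role of *juror*.
3. The juror sees the slates of the $k$ seated voters and picks one. The winner is drawn from that slate.

The juror's decision is final, so it is optimal for her to pick a slate with the highest PS-value. We assume that she does so, taking the lowest-numbered seat in case of a tie. (Section 5.2 allows arbitrary tie-breaking.) What remains is a finite game in which the ballots are slates, and this is the game that we analyze.

## 2.3 Distortion in Equilibrium

A distribution $\sigma$ over ballot profiles is a *coarse correlated equilibrium* (CCE) if, for every voter $i$ and ballot $d$,
$$\mathbb E_{\mathbf s\sim\sigma}\,v_i(f(d,\mathbf s_{-i}))\le \mathbb E_{\mathbf s\sim\sigma}\,v_i(f(\mathbf s)).$$
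It is a (mixed) *Nash equilibrium* (NE) if, in addition, the ballots are independent. Since our games are finite, Nash equilibria exist. We define
$$\mathrm{dist}^{\mathrm{NE}}(f,\boldsymbol\gamma)=\sup_U\ \sup_{\sigma\text{ a NE}}\ \frac{w(a^*)}{\mathbb E_{\mathbf s\sim\sigma}\,w(f(\mathbf s))},$$
and we define $\mathrm{dist}^{\mathrm{CCE}}$ likewise. Note that $\mathrm{dist}^{\mathrm{NE}}\le\mathrm{dist}^{\mathrm{CCE}}$. Welfare is always measured by the utilities $U$, while behavior is driven by the PS-values.

# 3 DISTORTION BOUNDS IN EQUILIBRIUM

Section 3.1 proves our key lemma, which holds for every profile of slates. Section 3.2 averages it over an equilibrium to obtain the main theorem, and Section 3.3 gives lower bounds. Table 1 summarizes the results.

| Mechanism | Solution concept | Upper bound | Lower bound |
|---|---|---|---|
| Standard rules | NE | | infinite (Prop. 3.3) |
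| Any mechanism | NE | | $\frac{m}{1+(m-1)\gamma}$ (Prop. 3.4) |
| Dominant-strategy mechanisms | Dominant ballots | | $\frac13\min\{m,\sqrt{mz}\}$ (Thm. 3.5) |
| $\text{PANEL}_{8,2}$ ($n\ge16$) | CCE | $8(1+16z)$ (Thm. 3.2) | |
| RUNNINGMATE ($m\ge3$) | NE | $850/\gamma_{min}$ (Thm. 4.1) | |

Table 1. Distortion with strategic voters. The upper bounds require $\gamma_{min}>0$. The first lower bound requires $n>m$; the other two require $\boldsymbol\gamma=\gamma\mathbf 1$ with $0<\gamma<1$, and $n$ divisible by $m$.

## 3.1 Key Lemma

Let $f=\text{PANEL}_{k,r}$. Let $d_i$ be the slate consisting of $r-1$ copies of $a^*$ and one copy of a favorite of $i$. We measure each voter's gain from switching to $d_i$ in units of her own highest payoff, and define
$$\Delta(\mathbf s)=\frac1k\sum_{i\in[n]}\frac{y_i(f(d_i,\mathbf s_{-i}))-y_i(f(\mathbf s))}{T_i}.$$

LEMMA 3.1. *Let $2\le r<k$, $n\ge2k$, and $\gamma_{min}>0$. For every $U$ and every profile of slates $\mathbf s$,*
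$$\Delta(\mathbf s)\ \ge\ \frac1r-\frac1k-\left(\frac1{\sqrt{r(r-1)}}+\frac1{\sqrt k}\right)\sqrt{(1+2kz)\,w(f(\mathbf s))}.$$

In words, if welfare is low, then someone gains by switching to $d_i$. Low welfare means that the juror rarely sees a slate that she values highly, so $d_i$ almost always wins. It then gives its author a $1/r$ share of her highest payoff, whereas the average seated voter previously won only a $1/k$ fraction of the time. The difficulty is that a few voters may have enormous payoffs, and that the juror's choice is correlated with her own payoffs. We handle this by dividing by $T_i$ and applying the Cauchy–Schwarz inequality.

PROOF. Write $W=w(f(\mathbf s))$, $S=\sqrt{(1+2kz)W}$, and $\delta=1-1/r$. Draw the panel and let $J$ be the juror. Choose one of the $k$ seats uniformly at random, and let $I$ be its occupant. We consider three slates:

- $X$ is the slate that $J$ picks.
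- $X'$ is the slate that she would pick had $I$ submitted $d_I$.
- $R$ is the slate that she would pick from the other $k-1$ seats.

Let $M=y_J(R)$ and $t=1/T_I\le1$. Because ties are broken consistently, $X\in\{s_I,R\}$ and $X'\in\{d_I,R\}$. A voter's slate matters only if she is seated, so
$$\Delta(\mathbf s)=\mathbb E\big[t\,y_I(X')-t\,y_I(X)\big]\qquad\text{and}\qquad W=\mathbb E[w(X)].$$

*The payoff after deviating.* We claim that
$$t\,y_I(X')\ \ge\ t\,w(R)+\tfrac1r\,\mathbf 1[M<\delta]. \tag{2}$$
By (1), $t\,y_I(d_I)\ge t\delta+1/r$ and $y_J(d_I)\ge\delta$. If $M<\delta$, then $X'=d_I$ and $w(R)\le M<\delta$, which gives (2). Otherwise, both possibilities for $X'$ satisfy (2), since $t\,y_I(R)\ge t\,w(R)$ and $t\,y_I(d_I)\ge t\delta+1/r\ge t\ge t\,w(R)$.

*The payoff before deviating.* Say that $I$ *wins* if $X$ comes from her seat, and *loses* otherwise. We always have $t\,y_I(X)\le1$. If $I$ loses, then $X=R$, and so
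$$t\,y_I(X)\le t\,w(R)+\min\{1,e_I(R)\}\le t\,w(R)+\sqrt{e_I(R)}.$$
Since $I$ wins with probability $1/k$, subtracting from (2) yields
$$\Delta(\mathbf s)\ \ge\ \frac1r\Pr[M<\delta]-\frac1k-\mathbb E\Big[\mathbf 1[I\text{ loses}]\sqrt{e_I(R)}\Big]. \tag{3}$$

*Bounding the remaining terms.* For a lottery $x$, let $\rho_i(x)=e_i(x)/w(x)$. If $w(x)=0$, then $e_i(x)=0$, and we set $\rho_i(x)=0$. By (1), the average of $\rho_i(x)$ over any $n-k$ voters is at most $zn/(n-k)\le2z$.

Condition on the chosen seat, the occupants of the other seats, and the juror. This determines $R$ and leaves $I$ uniform over $n-k$ voters, so $\mathbb E[\rho_I(R)]\le2z$. When $I$ loses, $e_I(R)=\rho_I(R)\,w(X)$. By Cauchy–Schwarz,
$$\mathbb E\Big[\mathbf 1[I\text{ loses}]\sqrt{e_I(R)}\Big]\le\sqrt{2zW}\le S/\sqrt k. \tag{4}$$

Next, let $\rho$ be the sum of $\rho_J(s_j)$ over the $k$ seated voters $j$. Given the seated voters, $J$ is uniform over the other $n-k$, so $\mathbb E[\rho]\le2kz$. Moreover, $M\le y_J(X)\le(1+\rho)\,w(X)$. By Markov's inequality and Cauchy–Schwarz,
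$$\Pr[M\ge\delta]\le\mathbb E\sqrt{(1+\rho)\,w(X)/\delta}\le S/\sqrt\delta. \tag{5}$$
Substituting (4) and (5) into (3), and using $r\sqrt\delta=\sqrt{r(r-1)}$, proves the lemma. □

## 3.2 Upper bounds

THEOREM 3.2. *Let $2\le r<k$ and $n\ge2k$. For all $m$ and all $\boldsymbol\gamma$ with $\gamma_{min}>0$,*
$$\mathrm{dist}^{\mathrm{CCE}}(\text{PANEL}_{k,r},\boldsymbol\gamma)\le C_{k,r}\,(1+2kz),\qquad\text{where } C_{k,r}=\left(\frac{1/\sqrt{r(r-1)}+1/\sqrt k}{1/r-1/k}\right)^2 .$$
*In particular, for $n\ge16$, the distortion of $\text{PANEL}_{8,2}$ is at most $8(1+16z)\le128/\gamma_{min}$.*

PROOF. In a CCE, no voter gains in expectation by switching to $d_i$, so $\mathbb E[\Delta(\mathbf s)]\le0$. By Lemma 3.1,
$$\mathbb E\sqrt{(1+2kz)\,w(f(\mathbf s))}\ \ge\ C_{k,r}^{-1/2}.$$
Jensen's inequality then gives $(1+2kz)\,\mathbb E[w(f(\mathbf s))]\ge1/C_{k,r}$. Finally, $C_{8,2}=8$. □

Two consequences are worth noting. First, $C_{r^4,r}=1+O(1/r)$. Hence, for every $\epsilon>0$, a panel of fixed size has distortion below $1+\epsilon$ once $\gamma_{min}$ is close enough to 1. Second, replacing the outcome of $\text{PANEL}_{8,2}$ by a uniformly random alternative with probability $1/2$ leaves the equilibria unchanged. The resulting mechanism has distortion $O(\min\{m,1/\gamma_{min}\})$, which matches the optimum for sincere voters [Bedaywi et al., 2025].

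## 3.3 Lower bounds

*3.3.1 Standard rules.* We first record the familiar problem that no voter need be pivotal.

PROPOSITION 3.3. *Let $n>m\ge2$. For all $\boldsymbol\gamma$, the rules PLURALITY, BORDA, COPELAND, SLATER, and MAXIMIN have $\mathrm{dist}^{\mathrm{NE}}=\infty$.*

PROOF. Let all voters have utility 1 for $a^*$ and 0 otherwise, and let all of them rank some $b\ne a^*$ first. After any one ballot changes, $b$ is still first for a majority. Its BORDA lead, in units where a ballot awards between 0 and 1 points, is at least $\frac{n-1}{m-1}-1>0$. So $b$ still wins, and the profile is an equilibrium with welfare 0. □

*3.3.2 All mechanisms.* Next, we show that the dependence on $\gamma$ in Theorem 3.2 cannot be improved.

PROPOSITION 3.4. *Let $m\ge2$ divide $n$, and let $\gamma\in(0,1)$. For every mechanism $f$,*
$$\mathrm{dist}^{\mathrm{NE}}(f,\gamma\mathbf 1)\ge\frac{m}{1+(m-1)\gamma}\ge\frac12\min\{m,1/\gamma\}.$$
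*The same holds for any solution concept that always has a solution and depends only on voters' preferences over lotteries.*

The proof, in Appendix A.1, constructs $m$ instances that induce the same preferences over lotteries but have different optimal alternatives.

*3.3.3 Dominant-strategy mechanisms.* Finally, we show that constant distortion requires giving up dominant strategies.

THEOREM 3.5. *Let $m\ge2$ divide $n$, and let $\boldsymbol\gamma=\gamma\mathbf 1$ with $\gamma\in(0,1)$. For every (finite) dominant-strategy mechanism, there are a utility matrix and a profile of dominant ballots with distortion at least $\frac13\min\{m,\sqrt{mz}\}$.*

The proof is in Appendix A.2. Almost every voter has about $\sqrt{mz}$ favorites, and $a^*$ is the only favorite that they all share. Finding $a^*$ therefore requires comparing ballots across many alternatives. By a theorem of Gibbard [1978], each component of a dominant-strategy mechanism either reads one ballot or considers two alternatives, so no component can do this.

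# 4 RANKED BALLOTS

PANEL uses two stages and an unusual ballot. We now obtain the same order of distortion, for Nash equilibria, from a one-shot voting rule.

A ranking defines a *ticket*, which is the lottery that gives probability $3/4$ to its first alternative (the *head*) and $1/4$ to its second (the *mate*). The *adjusted order* of a ranking is obtained by moving its head and mate to the last two positions. The rule RUNNINGMATE works as follows.

1. Draw a juror uniformly at random. Independently, draw a uniformly random pair of distinct voters, and take their tickets. If one of the two is the juror, replace her ticket by a uniformly random ticket.
2. The ticket whose mate comes higher in the juror's adjusted order *wins*. If the mates coincide, a fair coin decides.
3. Use the winning ticket with probability $7/8$ and the other ticket with probability $1/8$. Draw the elected alternative from the ticket that is used.

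This rule is anonymous and neutral. The adjusted order prevents jurors from automatically backing their own mate. The random ticket gives them a reason to rank $a^*$ with care, even if no voter makes it her mate.

THEOREM 4.1. *For all $n\ge2$, $m\ge3$, and $\boldsymbol\gamma$ with $\gamma_{min}>0$,*
$$\mathrm{dist}^{\mathrm{NE}}(\text{RUNNINGMATE},\boldsymbol\gamma)\le850/\gamma_{min}.$$

We prove the theorem at the end of this section, after two lemmas. The first shows that if welfare is low, then jurors rank $a^*$ above most mates. The second shows that in that case, some voter would gain by making $a^*$ her mate.

Fix a Nash equilibrium, and write $\gamma=\gamma_{min}$. Let $x_j$ be voter $j$'s ticket, let $x_0$ be the uniformly random ticket, and let $g_j$ be the mate of $x_j$. The tickets $x_0,\dots,x_n$ are independent. When the juror is $J$, the two competing tickets form a uniformly random pair from the $n$ indices in $Q_J=\{0,\dots,n\}\setminus\{J\}$. Define
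$$\omega=\frac1n\sum_{j=0}^n\mathbb E[w(x_j)]\qquad\text{and}\qquad Y_i=\frac1n\sum_{j=0}^n\mathbb E[y_i(x_j)].$$
Any ticket that contains $a^*$ has $w\ge1/4$. Together with (1), this gives
$$\frac1n\sum_{i\in[n]}Y_i\le\frac\omega\gamma\qquad\text{and}\qquad\frac1n\sum_{j=0}^n\Pr[a^*\in x_j]\le4\omega. \tag{6}$$
Call a pair $(J,\ell)$ with $\ell\in Q_J$ *favorable* if $a^*$ is strictly above $g_\ell$ in $J$'s adjusted order. Let $\lambda$ be the probability that a uniformly random one of these $n^2$ pairs is not favorable.

LEMMA 4.2. $\lambda\le1/n+12\omega/\gamma$.

PROOF. Fix a voter $J$ and a ranking in the support of her strategy whose ticket does not contain $a^*$. Let $B$ be the set of alternatives above $a^*$ in its adjusted order. Suppose that $J$ moves $a^*$ to the third position of her ranking. Her ticket is unchanged. The outcome therefore changes only if she is the juror and the competing tickets $j,\ell$ have $g_j=a^*$ and $g_\ell\in B$. In that event, she gains
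$$\tfrac34\big(y_J(x_j)-y_J(x_\ell)\big)\ge\tfrac34\big(\tfrac14-y_J(x_\ell)\big).$$
Her ranking is a best response, all pairs are equally likely, and the tickets are independent. Hence
$$\sum_{j\in Q_J}\Pr[g_j=a^*]\sum_{\ell\in Q_J\setminus\{j\}}\Big(\tfrac14\Pr[g_\ell\in B]-\mathbb E[y_J(x_\ell)]\Big)\le0 .$$
Since $\Pr[g_0=a^*]>0$, the inner sum is nonpositive for some $j$. The omitted index $\ell=j$ contributes probability at most 1, so
$$\sum_{\ell\in Q_J}\Pr[g_\ell\in B]\le1+4nY_J.$$

A pair $(J,\ell)$ fails to be favorable only if $a^*\in x_J$, or $g_\ell=a^*$, or $g_\ell\in B$. Averaging over pairs and applying (6) gives $\lambda\le4\omega+4\omega+1/n+4\omega/\gamma$. □

LEMMA 4.3. $\displaystyle\frac74\cdot\frac{n-2}{n-1}\,(1-\lambda)\le\frac43+\frac{48\,\omega}{\gamma}$.

PROOF. Let $h_i$ maximize $y_i$ over the alternatives other than $a^*$. Consider the deviation in which $i$ ranks $h_i$ first and $a^*$ second. The resulting ticket is worth
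$$D_i=\tfrac34y_i(h_i)+\tfrac14y_i(a^*)\ge\tfrac14$$
to her. A ticket without $a^*$ is worth at most $\frac43D_i$ to her, and every ticket is worth at most $4D_i$.

Let $E_i$ be the event that $i$ is the juror or that her ticket competes. Outside $E_i$, her ballot has no effect. So her expected payoff on $E_i$ after deviating is at most her expected payoff on $E_i$ in equilibrium. We divide this inequality by $D_i$, sum over $i$, and bound each side.

*After deviating.* For each pair $(J,\ell)$, there are at least $n-2$ voters $i\notin\{J,\ell\}$. For each of them, the probability that $J$ is the juror and that tickets $i$ and $\ell$ compete is $\frac{2}{n^2(n-1)}$. If the pair is favorable, then $i$'s new ticket wins and is used with probability $7/8$. Since payoffs are nonnegative, the sum is at least
$$\frac78\cdot(n-2)\cdot\frac2{n^2(n-1)}\cdot n^2(1-\lambda),$$
which is the left-hand side of the lemma.

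*In equilibrium.* First consider the payoffs that voters receive from their own tickets. Exactly one ticket is used, and each competes with probability at most $2/n$. By (6), these payoffs contribute at most
$$\frac43+4\cdot\frac2n\sum_{i\in[n]}\Pr[a^*\in x_i]\le\frac43+32\omega .$$
Now consider the other tickets. For $j\ne i$, the probability that $E_i$ occurs and ticket $j$ competes is at most
$$\frac1n\cdot\frac2n+\frac{n-1}n\cdot\frac2{n(n-1)}=\frac4{n^2}.$$
Using $1/D_i\le4$ and (6), these payoffs contribute at most $\sum_i4\cdot\frac4{n^2}\cdot nY_i\le16\omega/\gamma$. Adding the two contributions proves the lemma. □

PROOF OF THEOREM 4.1. Let $W$ be the expected average utility in equilibrium. Each ticket competes with probability at least $\frac2n(1-\frac1n)$, and is then used with probability at least $1/8$. Thus $W\ge\frac14(1-\frac1n)\,\omega$.

Combining Lemmas 4.2 and 4.3 gives
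$$\frac74\Big(1-\frac2n\Big)-\frac43\le\frac{69\,\omega}{\gamma}.$$
If $n\ge42$, the left-hand side is at least $1/3$. Then $\omega\ge\gamma/207$ and $W\ge\frac{41}{168}\,\omega\ge\gamma/850$.

If $n\le41$, each voter can secure a payoff of at least $\frac1n\cdot\frac18\cdot\frac34$ by ranking $a^*$ first. By (1), $W\ge3\gamma/(32n)\ge\gamma/850$. □

# 5 ROBUSTNESS OF DISTORTION BOUNDS

Theorem 3.2 considers voters who are all public-spirited and who play an exact equilibrium of a known game. We now relax each of these conditions for PANEL.

## 5.1 Robustness to incomplete information and learning

To form the slate $d_i$, a voter needs to know only her own favorite and $a^*$. The model of Flanigan et al. already assumes this knowledge, since PS-values are computed from welfares. She needs to know nothing about any other individual.

COROLLARY 5.1. *Let $2\le r<k$ and $n\ge2k$. Let the instance be drawn from any finitely supported distribution in which $\gamma_{min}\ge\gamma>0$. Let each voter receive a signal that reveals at least her own utilities, her own $\gamma_i$, and the welfares of all alternatives. Then, conditional on these welfares, every Bayes–Nash equilibrium of $\text{PANEL}_{k,r}$ has distortion at most $C_{k,r}\big(1+2k\frac{1-\gamma}\gamma\big)$.*

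PROOF. Condition on the welfares, which fixes $a^*$ and the normalization. Voter $i$'s signal determines $d_i$ and $T_i$, and given her signal, she does not gain by switching to $d_i$. Dividing by $T_i$ and averaging over signals gives $\mathbb E[\Delta]\le0$. Lemma 3.1 holds for each realized instance and profile, so we conclude as in Theorem 3.2. □

Voters also need not compute an equilibrium. Simple learning reaches the guarantee at a rate that does not depend on $n$.

COROLLARY 5.2. *Let $n\ge16$ and $\gamma_{min}>0$, and run $\text{PANEL}_{8,2}$ for $\tau\ge29\ln m$ rounds on one instance. Suppose that each voter chooses slates by optimally tuned multiplicative weights, observing after each round the expected payoff of every slate against the others' slates. Then the distortion of the outcome of a uniformly random round is at most $32(1+16z)$.*

PROOF. There are at most $m^2$ slates. In each round, their payoffs to $i$ lie in an interval of length $kT_i/n$, where $k=8$. The standard regret bound [Cesa-Bianchi and Lugosi, 2006, Thm. 2.2] makes her expected average regret at most $(kT_i/n)\sqrt{(\ln m)/\tau}$. Hence the expected average of $\Delta$ is at most $1/\sqrt{29}\le3/16$. This is half of $1/r-1/k=3/8$, so the proof of Theorem 3.2 loses a factor of 4. □

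## 5.2 Robustness to arbitrary voters

Now suppose that only the voters in a set $G$ behave rationally. The others may collude, submit any slates, and make any choices as jurors. We require only that slates are submitted before the draw, and that slates which are not drawn stay sealed. We say that $G$ *is in equilibrium* if two conditions hold:

- No member of $G$ gains in expectation by switching to a fixed slate.
- Each member, as juror, picks a best slate, breaking ties arbitrarily.

The following theorem does not assume public spirit. It says that if one alternative could give every member of a large group some payoff, then the group obtains a constant fraction of that payoff on average.

THEOREM 5.3. *Consider $\text{PANEL}_{k,2}$ with $\alpha\in(0,1]$, $k\ge8/\alpha^2$, and $n\ge2k$. Let $G$ be a set of at least $\alpha n$ voters with arbitrary nonnegative payoffs $y_i$, and let $Y=\frac1n\sum_{i\in G}y_i$. Suppose that some alternative $b$ has $y_i(b)\ge1$ for all $i\in G$. If $G$ is in equilibrium, then the chosen slate $X$ satisfies*
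$$\mathbb E[Y(X)]\ge\frac{\alpha^4}{400k}.$$

PROOF. For $i\in G$, let $T_i=\max_a y_i(a)\ge1$, and let $d_i$ consist of $b$ and a favorite of $i$. Define $I$, $J$, and $X'$ as in Lemma 3.1, now also averaging over the slates. When $J\in G$, let $M$ be her highest payoff for a slate outside $I$'s seat.

If $I,J\in G$ and $M<1/2$, then $X'=d_I$ and $y_I(X')/T_I\ge1/2$. Also, $y_I(X)/T_I\le\min\{1,\sqrt{y_I(X)}\}$ for $I\in G$. The equilibrium condition therefore gives
$$\frac12\Pr\big[I,J\in G,\ M<\tfrac12\big]\le\frac1k+\mathbb E\Big[\mathbf 1[I\in G,\ I\text{ loses}]\sqrt{y_I(X)}\Big]. \tag{7}$$

For $v\in\{I,J\}$, let $\rho_v$ be the sum of $y_v(s_j)/Y(s_j)$ over the seated voters $j\ne v$ if $v\in G$, and let it be 0 otherwise. Here $0/0=0$. Given the other $k$ members of the panel, $v$ is uniform over $n-k$ voters, so $\mathbb E[\rho_v]\le kn/(n-k)\le2k$. Whenever $v\in G$ and $X$ comes from another voter's seat, $y_v(X)\le\rho_vY(X)$.

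Let $S=\sqrt{2k\,\mathbb E[Y(X)]}$. By Cauchy–Schwarz, the expectation in (7) is at most $S$, and
$$\Pr\big[J\in G,\ M\ge\tfrac12\big]\le\mathbb E\Big[\mathbf 1[J\in G]\sqrt{2y_J(X)}\Big]\le\sqrt2\,S .$$
Since $|G|\ge2$, we have $\Pr[I,J\in G]\ge\alpha^2/2$. Then (7) implies that $\alpha^2/4-S/\sqrt2\le\alpha^2/8+S$. Thus $S\ge\alpha^2/14$, and the claim follows. □

COROLLARY 5.4. *Let $k$, $n$, and $\alpha$ be as in Theorem 5.3. Suppose that a set of at least $\alpha n$ voters, each with $\gamma_i\ge\gamma>0$, is in equilibrium. Then $\text{PANEL}_{k,2}$ has distortion at most $400k/(\alpha^4\gamma)$, whatever the other voters do.*

PROOF. Apply Theorem 5.3 with $b=a^*$ and $y_i=v_i/\gamma_i$. As in (1), $Y\le w/\gamma$. □

The same argument covers the errors studied by Flanigan et al. [2023, Sec. 5.2]. There, voters overestimate utilities and welfares by factors of at most $\delta^*$ and $\eta^*$, and they may apply a different level of public spirit, at least $\gamma$, to each alternative. Taking $y_i$ to be the perceived PS-value divided by $\gamma$ gives $y_i(a^*)\ge1$ and $Y\le(\delta^*+\eta^*)\,w/\gamma$. The bound therefore grows by a factor of at most $\delta^*+\eta^*$.

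## 5.3 Robustness to sincere voters

PANEL and RUNNINGMATE both rely on voters responding to incentives. If everyone simply lists her favorites, then they perform no better than a random dictator in examples like that of Section 1. Fortunately, the designer need not know which kind of electorate she faces.

Let HYBRID ask each voter for both a ranking and a slate. With probability $1/2$, it runs $\text{PANEL}_{512,2}$ on the slates. Otherwise, it draws from a *maximal lottery* of the rankings [Fishburn, 1984], which is a lottery whose expected majority margin against every alternative is nonnegative. Call a voter *sincere* if her ranking agrees with her PS-values. Call her *strategic* if she best-responds to the others' independent mixed strategies and picks a best slate as juror.

PROPOSITION 5.5. *Let $n\ge1024$. Suppose that at least $7n/8$ voters have $\gamma_i\ge\gamma>0$ and are each either sincere or strategic. Then HYBRID has distortion $O(1/\gamma)$, with an absolute implied constant.*

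PROOF. Suppose that at least $n/8$ of these voters are strategic. None of them gains by changing only her slate, so Corollary 5.4 applies to the PANEL half with $\alpha=1/8$.

Otherwise, at least $3n/4$ of them are sincere. Draw $a$ from the maximal lottery $p$, and draw a voter $i$ uniformly at random. With probability at least $1/2$, either $a=a^*$ or $i$ ranks $a$ above $a^*$. So with probability at least $1/4$, voter $i$ is one of these sincere voters and $y_i(a)\ge y_i(a^*)\ge1$. As in (1), it follows that $w(p)\ge\gamma/4$. □

# 6 DISCUSSION

The case for cultivating public spirit has so far depended on sincere voting. Our results show that it need not. With a suitable randomized mechanism, voters can pursue their public-spirited objectives as strategically as they like, and the best attainable distortion changes by only a constant factor. The ingredient that makes this possible is a private reward for proposing something that serves everyone.

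These conclusions have limits. Our mechanisms are randomized, and their guarantees hold in expectation. The constants are not optimized, and those in Sections 4 and 5 are large. We also assume that voters evaluate lotteries by their expected PS-values.

## 6.1 Future work

**One ranked rule for all voters.** RUNNINGMATE uses ordinary ballots but needs strategic voters, while HYBRID handles any mixture but needs a two-part ballot. Is there an anonymous and neutral voting rule with constant distortion under both sincere and equilibrium play? Does the guarantee for ranked ballots extend to correlated equilibria?

**Guarantees for the realized outcome.** A slate may give substantial probability to its author's pet project. It is open whether a simple mechanism can elect an alternative with near-optimal welfare, up to a constant factor, with high probability in every equilibrium.

**Richer decisions.** Rewarding good proposals does not depend on the outcome being a single alternative. In participatory budgeting, for instance, a proposer could divide the budget instead of dividing probability, which might remove the need for the final coin flip.

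# A SUPPLEMENTAL MATERIALS FROM SECTION 3

Throughout this appendix, $\boldsymbol\gamma=\gamma\mathbf 1$, so $y_i=w+zu_i$.

## A.1 Proof of Proposition 3.4

Divide the voters into equal groups $N_1,\dots,N_m$. For each $\ell\in[m]$, define a utility matrix $U_\ell$ as follows.

- Voters in $N_\ell$ have utility $m$ for $\ell$ and 0 for all other alternatives.
- For $j\ne\ell$, voters in $N_j$ have utility 0 for $\ell$, utility $2\gamma$ for $j$, and utility $\gamma$ for all other alternatives.

Then $w(\ell)=1$, and $w(j)=(2\gamma+(m-2)\gamma)/m=\gamma$ for $j\ne\ell$. A voter in $N_\ell$ has payoff $1+zm$ for $\ell$ and $\gamma$ for everything else. A voter in $N_j$, for $j\ne\ell$, has payoff $2-\gamma$ for $j$ and 1 for everything else.

Under every $U_\ell$, therefore, each voter in each group $N_j$ simply wants to maximize the probability of $j$. The $m$ instances thus have the same equilibria. Fix one, and let $p$ be its distribution over winners. Some $\ell$ has $p(\ell)\le1/m$, and under $U_\ell$,
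$$w(p)\le\frac1m+\Big(1-\frac1m\Big)\gamma=\frac{1+(m-1)\gamma}m. \qquad\square$$

## A.2 Proof of Theorem 3.5

A mechanism is *unilateral* if its outcome depends on the ballot of one fixed voter. It is *duple* if it always elects one of two fixed alternatives.

THEOREM A.1 ([Gibbard, 1978]). *Let $f$ be a finite dominant-strategy mechanism. Each voter's ballots can be restricted to a subset that still contains a dominant ballot for every payoff vector, such that on these subsets, $f$ is a probability mixture of unilateral and duple mechanisms.*

Let each voter cast a dominant ballot from her restricted subset, chosen as a fixed function of $y_i$. Let $q=\min\{m,\lceil\sqrt{mz}\rceil\}$. If $q=1$, the claim is trivial, so assume that $q\ge2$.

We construct a random instance. Label the alternatives $b,c_1,\dots,c_{m-1}$ uniformly at random. Divide the voters into $m$ equal groups, and independently label the groups $0,\dots,m-1$ uniformly at random. Let $h=1/(z+(q-1)/m)$.

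- Group 0 has utility $m$ for $b$ and 0 for all other alternatives.
- Group $\ell\ge1$ has utility $h$ for $c_\ell,\dots,c_{\ell+q-2}$, with indices taken modulo $m-1$, and 0 for all other alternatives.

Then $w(b)=1$, and every other alternative has average utility
$$\beta=\frac{h(q-1)}m=\frac{q-1}{mz+q-1}<1 .$$
Note that $\beta+zh=1$. A voter $i$ in group $\ell\ge1$ therefore has payoff 1 on the set $A_i=\{b,c_\ell,\dots,c_{\ell+q-2}\}$ and payoff $\beta$ elsewhere. Her ballot depends only on the set $A_i$, and conditional on this set, $b$ is uniform over its $q$ members.

A given voter is in group 0 with probability $1/m$. So a unilateral component elects $b$ with probability at most $1/m+1/q\le2/q$. A duple component elects $b$ with probability at most $2/m\le2/q$, because $b$ is uniformly random. Averaging over the components and the instance, the expected average utility is at most
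$$\frac2q+\beta\le\frac2q+\frac1{\sqrt{mz}}\le\frac3{\min\{m,\sqrt{mz}\}},$$
where we used $q-1\le\sqrt{mz}$. Some realization of the instance does no better than this average. □
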